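\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=31mm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\inter}{int}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{An elementary proof of sharp local sparsity\\ for regularized optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimal transport plans regularized by an $L^p$ penalty, $1<p\le 2$, have sparse support. Gonz\'alez-Sanz, Gvalani and Koch showed that, away from the boundary, each section of the support lies between two concentric balls with radii of order $\e^{\frac1{d(p-1)+2}}$. Their proof starts from a uniform Hessian bound for the potentials, which comes from the variational regularity theory of optimal transport.

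We give a short, self-contained proof of their theorem under the same assumptions. Integrating one pointwise inequality against the plan yields a Caccioppoli inequality for the potential, and a standard improvement of flatness then bounds the sections. The argument needs no competitor plan, no regularity theory for the Monge--Amp\`ere equation and no second derivative of the regularized potentials.
\end{abstract}

\section{Introduction}

Let $\lambda$ and $\mu$ be probability measures on $\R^d$ with compact supports $\Omega_0$ and $\Omega_1$, and let $\Pi(\lambda,\mu)$ be the set of their couplings. Optimal transport with quadratic cost is the problem
\begin{equation}\label{OT}\tag{OT}
\inf_{\pi\in\Pi(\lambda,\mu)}\int\frac12\|x-y\|^2\dd\pi .
\end{equation}
For $p\in(1,2]$, $\e>0$ and $h_p(z)=\frac{|z|^p-1}{p-1}$, its regularized version is
\begin{equation}\label{ROT}\tag{ROT}
\inf_{\pi\in\Pi(\lambda,\mu),\ \pi\ll\lambda\otimes\mu}\ \int\frac12\|x-y\|^2\dd\pi+\e\int h_p\Big(\frac{\mathrm d\pi}{\mathrm d(\lambda\otimes\mu)}\Big)\dd(\lambda\otimes\mu).
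\end{equation}
Put $q=\frac p{p-1}$. By duality, the minimizer $\pi_\e$ of \eqref{ROT} is described by two convex potentials $\varphi_\e,\psi_\e$. Its density with respect to $\lambda\otimes\mu$ is
\begin{equation}\label{eq:density}
\rho_\e(x,y)=\Big(\frac{\xi(x,y)}{q\e}\Big)_+^{q-1},\qquad \xi(x,y)=\langle x,y\rangle-\varphi_\e(x)-\psi_\e(y).
\end{equation}
Unlike the density of an entropic plan, $\rho_\e$ can vanish, and one would like to know how fast the sections
\[
\cS_x=\{y\in\Omega_1:\rho_\e(x,y)>0\},\qquad \mathcal T_y=\{x\in\Omega_0:\rho_\e(x,y)>0\}
\]
shrink as $\e\to0$. For $p=2$, the sharp rate was found in \cite{GSN-scalar} when $d=1$ and in \cite{WX} when $\lambda=\mu$. Gonz\'alez-Sanz, Gvalani and Koch \cite[Theorem~3.1]{GSGK} then proved, for all $d$ and $p\in(1,2]$, that at interior points $\cS_x$ is comparable to the ball with center $\nabla\varphi_\e(x)$ and radius
\[
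\ell_\e:=\e^{\frac1{d(p-1)+2}}.
\]
This is Theorem~\ref{thm:main} below, and our purpose is to prove it more simply.

The proof in \cite{GSGK} rests on the uniform interior bound for $\nabla^2\varphi_\e$ due to Gvalani and Koch \cite{GK}. That bound combines local estimates on the support, the variational approach of Goldman and Otto \cite{GO}, a Campanato iteration stopped at the scale $\ell_\e$, and a separate analysis at that scale. Two later proofs also reach the boundary, under further assumptions. Gonz\'alez-Sanz and Nutz \cite{GSN} treat $p=2$ and smoother data on uniformly convex domains. They build competitors by quantization and apply Monge--Amp\`ere regularity theory to local unregularized problems. Cheng, Koch and Xiao \cite{CKX} treat $C^{1,\alpha}$ domains through a harmonic approximation theorem for quasi-minimizers of \eqref{OT}. In all of these works, the passage from one scale to the next goes through a variational comparison with unregularized transport.

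We replace this comparison by a direct computation. Suppose that, after rescaling, $\varphi_\e=\frac12\|\cdot\|^2+w$ with $w$ small, and that both densities are close to $1$. If $\xi(x,y)>0$, then \eqref{eq:density} gives
\begin{equation}\label{eq:idea}
\tfrac12\|x-y\|^2\le w(y)-w(x)+\xi(y,y).
\end{equation}
A crude upper bound suffices for the last term. The difference $w(y)-w(x)$ almost cancels when integrated against the plan, because the two marginals almost agree. With a cutoff, \eqref{eq:idea} thus bounds the local transport cost by $\int w^2$, up to small errors. This is a Caccioppoli inequality. Together with the marginal constraints it shows that $w$ is nearly harmonic, and hence flatter at the next scale.

This derivation of the one-step improvement is, to our knowledge, new. The scheme around it is not. Pairing a Caccioppoli inequality with a blow-up is classical in partial regularity theory, see \cite{Evans}. The affine renormalization is that of \cite{GO}, and stopping the iteration at $\ell_\e$ is the idea of \cite{GK}. As in \cite{GSN}, we bound the diameter of a section first and then find the inner ball by convex geometry. A Taylor expansion of the marginal constraint along the plan also appears in \cite{GSN}, where it is credited to Gonz\'alez-Sanz, Mordant and Sheng. Inequality \eqref{eq:idea} is a local relative of the Minty-type inequalities in \cite{CPT,WX}.

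From transport theory we use only the existence of the potentials and the uniqueness of the Brenier map. The other tools are textbook facts on convex, Sobolev and harmonic functions. We do not address the boundary estimates of \cite{GSN,CKX}.

\paragraph{Organization} Section~\ref{sec:notation} fixes the notation and Section~\ref{sec:main} states the theorem. Section~\ref{sec:prelim} collects basic facts on the potentials and on convexity. The one-step improvement occupies Sections~\ref{sec:cacc} and~\ref{sec:step}. It is iterated in Section~\ref{sec:iteration}, and the theorem is deduced in Section~\ref{sec:end}.

\section{Notation}\label{sec:notation}

The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the operator norm of a matrix, and $\|M^{\pm1}\|=\max\{\|M\|,\|M^{-1}\|\}$. Balls $\B(x,r)$ are open, and $\B_r=\B(0,r)$. By $A\Subset B$ we mean that the closure of $A$ is a compact subset of the interior $\inter B$. An absolutely continuous measure and its Lebesgue density are denoted by the same letter. We abbreviate
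\[
s:=q-1=\frac1{p-1}\ge1,\qquad\text{so that}\qquad \e^s=\ell_\e^{\,d+2s}.
\]
The letter $C$ and the constants implicit in $O(\cdot)$ depend only on $d$ and $p$. We write $A\approx B$ if $A/B$ lies between two positive constants that depend only on $p$, $\lambda$, $\mu$ and the set $K_0$ below.

\section{Main result}\label{sec:main}

Our assumptions are those of \cite{GSGK}. On their supports, $\lambda$ and $\mu$ have densities of class $C^{0,\alpha}$, $\alpha\in(0,1]$, which lie between two positive constants. The optimal map $T=\nabla\varphi:\Omega_0\to\Omega_1$ of \eqref{OT} is a diffeomorphism, and both $T$ and $T^{-1}$ are of class $C^{1,\alpha}$.

\begin{theorem}[Interior sharp sparsity, \cite{GSGK}]\label{thm:main}
Let $K_0\Subset\Omega_0$. There are $R_0,\e_0>0$ such that
\begin{equation}\label{eq:main}
\B\Big(\nabla\varphi_\e(x),\frac1{R_0}\e^{\frac1{d(p-1)+2}}\Big)\subset\cS_x\subset\B\Big(\nabla\varphi_\e(x),R_0\,\e^{\frac1{d(p-1)+2}}\Big)
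\end{equation}
whenever $x\in K_0$ and $0<\e\le\e_0$. When $\Omega_1$ is convex, one can take $\e_0=1$.
\end{theorem}

Exchanging $\lambda$ and $\mu$ gives the statement for $\mathcal T_y$. The assumption on $T$ enters only through the following consequences. On $\inter\Omega_0$, the matrix $\nabla T$ is continuous, symmetric and positive definite, and the inverse function theorem and a change of variables give
\begin{equation}\label{eq:jacobian}
T(x)\in\inter\Omega_1,\qquad \mu(T(x))\det\nabla T(x)=\lambda(x)\qquad\text{for } x\in\inter\Omega_0 .
\end{equation}

\section{Preliminaries}\label{sec:prelim}

\subsection{Regularized optimal transport}

The potentials in Theorem~\ref{thm:main} are provided by the duality theorem \cite[Proposition~2.3]{GSEN}. It states that there are Lipschitz functions $\varphi_\e$ on $\Omega_0$ and $\psi_\e$ on $\Omega_1$ for which \eqref{eq:density} holds and
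\begin{equation}\label{eq:marginals}
\int\xi(x,y')_+^s\dd\mu(y')=(q\e)^s=\int\xi(x',y)_+^s\dd\lambda(x')
\end{equation}
for all $x\in\Omega_0$ and $y\in\Omega_1$. The next proposition is known (see \cite{WX}, \cite[Proposition~4.2]{GSGK} and \cite[Proposition~3.1]{CKX}), and we include its proof.

\begin{proposition}\label{prop:potentials}
The potentials extend to convex $C^1$ functions on $\R^d$ that satisfy \eqref{eq:marginals} for all $x,y\in\R^d$. Moreover, $\nabla\varphi_\e(x)$ is the mean of the probability measure $\nu_x$ proportional to $\mathbf 1_{\{\xi(x,\cdot)>0\}}\,\xi(x,\cdot)^{s-1}\mu$, and symmetrically for $\nabla\psi_\e$.
\end{proposition}

\begin{proof}
The function $F(x,t)=\int(\langle x,y\rangle-t-\psi_\e(y))_+^s\dd\mu(y)$ is convex on $\R^d\times\R$. In $t$, it decreases from $+\infty$ to $0$, strictly as long as it is positive. Hence $F(x,\varphi_\e(x))=(q\e)^s$ defines an extension of $\varphi_\e$, whose epigraph $\{F\le(q\e)^s\}$ is convex. Extend $\psi_\e$ in the same way.

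If $F(x,t)>0$, the concave function $y\mapsto\langle x,y\rangle-t-\psi_\e(y)$ takes a positive value. Its zero set is then the boundary of a convex set and has measure zero. By dominated convergence, $F$ is $C^1$ on $\{F>0\}$, also when $s=1$, and $\partial_tF<0$ there. The implicit function theorem gives $\varphi_\e\in C^1$ and $\nabla\varphi_\e=-\nabla_xF/\partial_tF$, which is the stated formula.
\end{proof}

We use these extensions from now on, so that $\xi$ is concave on $\R^d$ in each variable. Fix $L$ with $\Omega_0\cup\Omega_1\subset\B_L$. By the gradient formula, both potentials are $L$-Lipschitz. For $x\in\Omega_0$, the function $\xi(x,\cdot)$ is therefore $2L$-Lipschitz, and by \eqref{eq:marginals} the number $q\e$ lies between its minimum and its maximum on $\Omega_1$. Thus
\begin{equation}\label{eq:global}
|\xi-q\e|\le4L^2\qquad\text{on }\Omega_0\times\Omega_1 .
\end{equation}

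\subsection{Convex analysis}

\begin{lemma}\label{lem:convex}
Let $u_j$ and $u$ be convex $C^1$ functions on an open ball $B$, with $u_j\to u$ in $L^2(B)$. Then $u_j\to u$ and $\nabla u_j\to\nabla u$ locally uniformly in $B$.
\end{lemma}

\begin{proof}
Every subsequence has a further subsequence that converges to $u$ almost everywhere, hence on a dense set. For differentiable convex functions this implies both conclusions \cite[Theorems~10.8 and~25.7]{Rock}.
\end{proof}

\begin{lemma}\label{lem:mean}
Let $S\subset\R^d$ be convex with $\diam S\le D$. Let $\nu$ be a probability measure concentrated on $S$, with density at most $m$ and mean $b$. Then
\[
\B\Big(b,\frac1{4mD^{d-1}}\Big)\subset S\subset\B(b,2D).
\]
\end{lemma}

\begin{proof}
For $y\in S$ we have $\|y-b\|\le\int\|y-y'\|\dd\nu(y')\le D$. For $z\notin S$, choose a unit vector $e$ with $\langle y-z,e\rangle\ge0$ for all $y\in S$, and let $t=1/(2mD^{d-1})$. The set $\{y\in S:\langle y-z,e\rangle\le t\}$ fits in a box of volume $tD^{d-1}$, so its $\nu$-measure is at most $\frac12$. Therefore $\|b-z\|\ge\int\langle y-z,e\rangle\dd\nu(y)\ge t/2$.
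\end{proof}

\section{Proofs}

\subsection{A Caccioppoli inequality}\label{sec:cacc}

We work with rescaled copies of \eqref{eq:marginals}. A \emph{system} consists of convex $C^1$ functions $u,v$ on $\R^d$, bounded and compactly supported densities $\lambda,\mu\ge0$, and a length $\ell>0$, such that $\xi(x,y)=\langle x,y\rangle-u(x)-v(y)$ satisfies
\begin{equation}\label{eq:system}
\int\xi(x,y')_+^s\dd\mu(y')=\ell^{d+2s}=\int\xi(x',y)_+^s\dd\lambda(x')\qquad\text{for all }x,y\in\R^d .
\end{equation}
In this subsection and the next, $\lambda,\mu,\xi$ refer to such a system. The measure $\pi=\ell^{-d-2s}\xi_+^s\,\lambda\otimes\mu$ has marginals $\lambda$ and $\mu$, and $\xi>0$ holds $\pi$-almost everywhere. Set
\[
w=u-\tfrac12\|\cdot\|^2,\qquad E(u)=\|w\|_{L^2(\B_6)} .
\]
We call the system \emph{$\delta$-flat} if
\[
E(u)\le\delta,\qquad |\lambda-1|,\,|\mu-1|\le\delta^2\ \text{ on }\B_6,\qquad \ell\le\delta^4 .
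\]
We always assume $\delta\le\bar\delta$, where the threshold $\bar\delta=\bar\delta(d,p)\in(0,\frac12]$ will be lowered finitely many times. By Lemma~\ref{lem:convex}, we can arrange that every convex $C^1$ function $u$ satisfies
\begin{equation}\label{eq:C1}
E(u)\le\bar\delta\quad\Longrightarrow\quad |w|,\,\|\nabla w\|\le\tfrac1{20}\ \text{ on }\B_5 .
\end{equation}

\begin{lemma}[Localization]\label{lem:local}
In a $\delta$-flat system,
\begin{enumerate}
\item[\rm(i)] $\xi\le20\ell$ on $\B_4\times\B_4$;
\item[\rm(ii)] if $\xi(x,y)>0$ and at least one of $x,y$ lies in $\B_3$, then $\|x-y\|<1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $x,y\in\B_4$. By \eqref{eq:C1}, $\xi(\cdot,y)$ is $10$-Lipschitz on $\B_5$. If $\xi(x,y)>20\ell$, then $\xi(\cdot,y)>10\ell$ on $\B(x,\ell)$, and \eqref{eq:system} gives $\ell^{d+s}\le C\ell^{d+2s}$. This is impossible for small $\bar\delta$.

(ii) With $g=\frac12\|\cdot\|^2-v$, we have
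\begin{equation}\label{eq:xi}
\xi(x,y)=g(y)-w(x)-\tfrac12\|x-y\|^2 .
\end{equation}
Let $y\in\B_4$. By \eqref{eq:C1}, the concave function $\xi(\cdot,y)$ is larger at $y$ than anywhere on $\partial\B(y,1)$. Its maximum over $\R^d$ is therefore attained in $\B(y,1)$ and is at most $g(y)+\frac1{20}$. This maximum is positive by \eqref{eq:system}, so $g(y)>-\frac1{20}$. On the other hand, (i) gives $g(y)=\xi(y,y)+w(y)\le\frac1{10}$ for small $\bar\delta$. Hence
\[
\big|\xi(x,y)+\tfrac12\|x-y\|^2\big|<\tfrac14\qquad\text{on }\B_4\times\B_4 .
\]
If $x\in\B_3$, the function $\xi(x,\cdot)$ is thus above $-\frac14$ at $x$ and below $-\frac14$ on $\partial\B(x,1)$. By concavity, it is negative outside $\B(x,1)$. The same reasoning applies to $\xi(\cdot,y)$ if $y\in\B_3$.
\end{proof}

The next lemma is the main step of the proof.

\begin{lemma}[Caccioppoli inequality]\label{lem:cacc}
In a $\delta$-flat system,
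\[
\int_{\B_2\times\R^d}\|x-y\|^2\dd\pi\le C\delta^2 .
\]
\end{lemma}

\begin{proof}
Fix $\eta\in C_c^\infty(\B_3)$ with $\eta=1$ on $\B_2$, and put
\[
\chi=\eta^2,\qquad J=\int\big(\chi(x)+\chi(y)\big)\|x-y\|^2\dd\pi .
\]
Consider a pair with $\xi(x,y)>0$ and $\chi(x)+\chi(y)>0$. By Lemma~\ref{lem:local}, it lies in $\B_4\times\B_4$ and satisfies $\xi(y,y)-\xi(x,y)\le20\ell$. By \eqref{eq:xi}, this means
\[
\tfrac12\|x-y\|^2\le w(y)-w(x)+20\ell .
\]
Multiply by $\chi(x)+\chi(y)$ and use the identity
\[
\big(\chi(x)+\chi(y)\big)\big(w(y)-w(x)\big)=2\big((\chi w)(y)-(\chi w)(x)\big)+\big(\chi(x)-\chi(y)\big)\big(w(x)+w(y)\big).
\]
Since $\pi$ has marginals $\lambda$ and $\mu$, integration gives
\[
\frac J2\le2\int\chi w\dd(\mu-\lambda)+\int_{\B_4\times\B_4}\big(\chi(x)-\chi(y)\big)\big(w(x)+w(y)\big)\dd\pi+C\ell .
\]
By flatness, the first and last terms are at most $C\delta^3$. For the middle term, note that $|\chi(x)-\chi(y)|\le C(\chi(x)+\chi(y))^{1/2}\|x-y\|$ and $\int_{\B_4}w^2\dd(\lambda+\mu)\le4\delta^2$. The Cauchy--Schwarz inequality then yields $J\le C\delta\sqrt J+C\delta^3$, and so $J\le C\delta^2$.
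\end{proof}

To pass from the displacement $y-x$ to $\nabla w$, we need the plan to be close on average to the graph of $\nabla u$.

\begin{lemma}\label{lem:graph}
In a $\delta$-flat system,
\[
\int_{\B_2\times\R^d}\|y-\nabla u(x)\|\dd\pi\le C\delta^2 .
\]
\end{lemma}

\begin{proof}
Let $t=\delta^2$ and let $e_i$ be a coordinate vector. If $x\in\B_2$ and $\xi(x,y)>0$, Lemma~\ref{lem:local} gives
\[
\pm ty_i-u(x\pm te_i)+u(x)=\xi(x\pm te_i,y)-\xi(x,y)\le20\ell\le20t^2 .
\]
By convexity, $\partial_iu(x-te_i)-20t\le y_i\le\partial_iu(x+te_i)+20t$. As $\partial_iu(x)$ lies between these two derivatives,
\[
|y_i-\partial_iu(x)|\le\partial_iu(x+te_i)-\partial_iu(x-te_i)+20t .
\]
The right-hand side is nonnegative and depends only on $x$. Its Lebesgue integral over $\B_2$ is at most $Ct$, because $|\partial_iu|\le4$ on $\B_3$ and the symmetric difference of $\B(te_i,2)$ and $\B(-te_i,2)$ has volume at most $Ct$. Since $\lambda\le2$ on $\B_2$, summing over $i$ proves the claim.
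\end{proof}

\subsection{Improvement of flatness}\label{sec:step}

\begin{lemma}\label{lem:harmonic}
Let $\tau>0$. If $\delta$ is small enough in terms of $\tau,d,p$, then for each $\delta$-flat system there is a harmonic function $H$ on $\B_1$ with
\[
\|H\|_{L^2(\B_1)}\le\delta,\qquad\|w-H\|_{L^2(\B_1)}\le\tau\delta .
\]
\end{lemma}

\begin{proof}
Write $y-x=\nabla w(x)+(y-\nabla u(x))$. By \eqref{eq:C1} and Lemma~\ref{lem:local}, $\|y-\nabla u(x)\|\le2$ for $\pi$-almost every $(x,y)\in\B_2\times\R^d$. Since $\lambda\ge\frac12$ on $\B_2$, Lemmas~\ref{lem:cacc} and~\ref{lem:graph} give
\begin{equation}\label{eq:H1}
\int_{\B_2}\|\nabla w\|^2\dd x\le C\delta^2 .
\end{equation}
Let $\zeta\in C_c^\infty(\B_1)$. Lemma~\ref{lem:local}, Taylor's formula and the same two lemmas show that
\[
\int\zeta\dd(\mu-\lambda)=\int_{\B_2\times\R^d}\big(\zeta(y)-\zeta(x)\big)\dd\pi=\int\langle\nabla\zeta,\nabla w\rangle\dd\lambda+O\big(\|\zeta\|_{C^2}\delta^2\big).
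\]
Both densities are within $\delta^2$ of $1$ on $\B_1$, so
\begin{equation}\label{eq:weak}
\Big|\int\langle\nabla\zeta,\nabla w\rangle\dd x\Big|\le C\|\zeta\|_{C^2}\,\delta^2 .
\end{equation}

Suppose that the conclusion fails for a sequence of $\delta_j$-flat systems with $\delta_j\to0$. By \eqref{eq:H1} and Rellich's theorem, a subsequence of $w_j/\delta_j$ converges weakly in $W^{1,2}(\B_1)$ and strongly in $L^2(\B_1)$ to some $h$ with $\|h\|_{L^2(\B_1)}\le1$. By \eqref{eq:weak} and Weyl's lemma, $h$ is harmonic. Then $H=\delta_jh$ has the required properties for large $j$ in the subsequence, a contradiction.
\end{proof}

\begin{lemma}[One step]\label{lem:step}
There are $\theta\in(0,1)$ and $C_1>0$, depending only on $d$ and $p$, with the following property. For each $\delta$-flat system there are an affine function $a$ and a matrix $N$, with $\det N=1$ and $\|N^{\pm1}\|\le e^{C_1\delta}$, such that
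\[
\tilde u(x):=\theta^{-2}(u-a)(\theta Nx)\qquad\text{satisfies}\qquad E(\tilde u)\le\delta/2 .
\]
\end{lemma}

\begin{proof}
Let $\theta\le\frac1{24}$ and $\tau$ be positive numbers to be chosen, and take $H$ from Lemma~\ref{lem:harmonic}. By the interior estimates for harmonic functions, the derivatives of $H$ up to order three are bounded by $C\delta$ on $\B_{1/2}$. Set
\[
a(z)=H(0)+\langle\nabla H(0),z\rangle,\qquad Q=\nabla^2H(0),\qquad N=e^{-Q/2}.
\]
The matrix $Q$ is symmetric and trace-free, and $\|Q\|\le C\delta$. Hence $\det N=1$, $N(I+Q)N=I+O(\delta^2)$, and $\|N^{\pm1}\|\le e^{C_1\delta}\le2$ for small $\bar\delta$. For $x\in\B_6$, the point $z=\theta Nx$ lies in $\B_{12\theta}\subset\B_{1/2}$, and
\[
(u-a)(z)=\tfrac12\langle(I+Q)z,z\rangle+(w-H)(z)+O(\delta\theta^3).
\]
Dividing by $\theta^2$ and taking the $L^2$ norm in $x$, we obtain
\[
E(\tilde u)\le\big(C\delta+\theta^{-2-d/2}\tau+C\theta\big)\,\delta ,
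\]
where $C$ does not depend on $\theta$ or $\tau$. Choose first $\theta$, then $\tau$, and then $\bar\delta$, so that Lemma~\ref{lem:harmonic} applies and each term in the bracket is at most $\frac16$.
\end{proof}

\subsection{Iteration}\label{sec:iteration}

The constants $\bar\delta,\theta,C_1$ are now fixed, and $\lambda,\mu,\xi$ have their original meaning again. To start the iteration, the following known qualitative fact is enough.

\begin{lemma}\label{lem:limit}
As $\e\to0$, $\nabla\varphi_\e\to T$ locally uniformly in $\inter\Omega_0$.
\end{lemma}

\begin{proof}
Adding opposite constants to the potentials, assume $\varphi_\e(0)=0$. By the Lipschitz bound and \eqref{eq:global}, every sequence $\e\to0$ has a subsequence along which $\varphi_\e\to u$ and $\psi_\e\to v$ locally uniformly, and $\pi_\e\to\pi\in\Pi(\lambda,\mu)$ weakly. Let $\xi_0(x,y)=\langle x,y\rangle-u(x)-v(y)$. Passing to the limit in \eqref{eq:marginals} gives $\xi_0\le0$ on $\R^d\times\Omega_1$, while $\int\xi_0\dd\pi=\lim\int\xi\dd\pi_\e\ge0$. So for $\pi$-almost every $(x,y)$, the point $x$ maximizes $\xi_0(\cdot,y)$. Since the convex function $u$ is differentiable $\lambda$-almost everywhere, $y=\nabla u(x)$ holds $\pi$-almost everywhere.

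Up to $\lambda$-null sets, $T$ is the only gradient of a convex function that pushes $\lambda$ to $\mu$ \cite{Brenier}. Thus $\nabla u=T$ almost everywhere in $\Omega_0$. As $T$ is continuous, $u$ is $C^1$ with gradient $T$ in $\inter\Omega_0$, and Lemma~\ref{lem:convex} applies on every ball in this set.
\end{proof}

\begin{proposition}\label{prop:upper}
Let $K_0\Subset\Omega_0$. There are $R,\e_0>0$ such that, for $x\in K_0$ and $\e\le\e_0$,
\begin{equation}\label{eq:upper}
\cS_x\text{ is convex},\qquad\diam\cS_x\le R\ell_\e,\qquad\xi(x,\cdot)\le R\ell_\e^2\ \text{ on }\cS_x .
\end{equation}
\end{proposition}

\begin{proof}
We may take $K_0$ compact. Let $x_0\in K_0$ and $y_0=\nabla\varphi_\e(x_0)$. All constants and smallness conditions below are uniform in $x_0$. By \eqref{eq:jacobian} and Lemma~\ref{lem:limit}, there is $\varrho>0$ such that $\B(x_0,2\varrho)\subset\Omega_0$ and $\B(y_0,2\varrho)\subset\Omega_1$ for all small $\e$. Put $\Lambda=1+\max_{K_0}\|(\nabla T)^{\pm1}\|^{1/2}$.

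\medskip\noindent\emph{Step 1: Rescaling.} Take $r>0$, $z\in\R^d$, $c\in\R$ and a matrix $M$ with
\begin{equation}\label{eq:det}
\det M=\sqrt{\mu(y_0)/\lambda(x_0)} .
\end{equation}
Define $X(x)=x_0+rMx$, $Y(y)=z+rM^{-\top}y$, and
\[
u(x)=\frac{\varphi_\e(X(x))-\langle X(x),z\rangle-c}{r^2},\qquad
v(y)=\frac{\psi_\e(Y(y))-\langle x_0,Y(y)-z\rangle+c}{r^2}.
\]
Then $\langle x,y\rangle-u(x)-v(y)=r^{-2}\xi(X(x),Y(y))$. A change of variables in \eqref{eq:marginals} shows that $u,v$ and the densities $\lambda\circ X/\lambda(x_0)$ and $\mu\circ Y/\mu(y_0)$ form a system with length $\ell_*/r$, where
\[
\ell_*^{\,d+2s}=\frac{(q\e)^s}{\sqrt{\lambda(x_0)\mu(y_0)}},\qquad\text{so that}\qquad\ell_*\approx\ell_\e .
\]
We call this system an \emph{$(r,M)$-rescaling}. The parameters $z$ and $c$ allow any affine function to be subtracted from $u$. Hence, if $u$ belongs to an $(r,M)$-rescaling, the function $\tilde u$ of Lemma~\ref{lem:step} belongs to a $(\theta r,MN)$-rescaling.

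Suppose that $E(u)\le\bar\delta$, $\|M^{\pm1}\|\le2\Lambda$ and $14\Lambda r\le\varrho$. Differentiating $u$ at $0$ gives $y_0=Y(\nabla u(0))$, and $\|\nabla u(0)\|\le1$ by \eqref{eq:C1}. Therefore
\begin{equation}\label{eq:inside}
X(\B_6)\subset\B(x_0,12\Lambda r)\subset\Omega_0,\qquad Y(\B_6)\subset\B(y_0,14\Lambda r)\subset\Omega_1 .
\end{equation}
By H\"older continuity, both rescaled densities are then within $C_2r^\alpha$ of $1$ on $\B_6$, where $C_2$ depends only on $\lambda,\mu$ and $\Lambda$.

\medskip\noindent\emph{Step 2: The first scale.} Let $\gamma=\max\{\frac12,\theta^{\alpha/2},\theta^{1/4}\}<1$, and fix $\delta_*\in(0,\bar\delta]$ with $\exp(2C_1\delta_*/(1-\gamma))\le2$. Let $r_0>0$ satisfy $14\Lambda r_0\le\varrho$ and $C_2r_0^\alpha\le\delta_*^2$. By \eqref{eq:jacobian}, the matrix
\[
M_0=\Big(\frac{\mu(y_0)}{\mu(T(x_0))}\Big)^{\frac1{2d}}A,\qquad\text{where } A=\nabla T(x_0)^{-1/2},
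\]
satisfies \eqref{eq:det}. Let $u_0$ belong to the $(r_0,M_0)$-rescaling with $z=y_0$ and with $c$ chosen so that $u_0(0)=0$. As $\e\to0$, Lemma~\ref{lem:limit} gives $M_0\to A$ and
\[
\nabla u_0(x)=M_0\,\frac{\nabla\varphi_\e(x_0+r_0M_0x)-\nabla\varphi_\e(x_0)}{r_0}\ \longrightarrow\ A\,\frac{T(x_0+r_0Ax)-T(x_0)}{r_0}.
\]
Since $\nabla T$ is continuous, the last expression tends to $x$ as $r_0\to0$. Both limits are uniform in $x\in\B_6$ and $x_0\in K_0$. We can thus fix $r_0$, and then $\e_0$, so that for $\e\le\e_0$
\[
E(u_0)\le\delta_*,\qquad\|M_0^{\pm1}\|\le\Lambda,\qquad\ell_*\le\delta_*^4r_0 .
\]

\medskip\noindent\emph{Step 3: Induction.} Let $r_k=\theta^kr_0$, and let $n\ge0$ be the largest integer with $\ell_*\le\delta_*^4r_n$. Then $r_n\approx\ell_\e$. For $0\le k\le n$, put $\delta_k=\delta_*\max\{\gamma^k,\gamma^{n-k}\}$. The choice of $\gamma$ gives
\begin{equation}\label{eq:errors}
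C_2r_k^\alpha\le\delta_*^2\theta^{\alpha k}\le\delta_k^2,\qquad
\frac{\ell_*}{r_k}\le\delta_*^4\theta^{n-k}\le\delta_k^4,\qquad
\sum_{j=0}^n\delta_j\le\frac{2\delta_*}{1-\gamma}.
\end{equation}
We claim that for each $k\le n$ there is an $(r_k,M_k)$-rescaling with
\begin{equation}\label{eq:induction}
E(u_k)\le\delta_k,\qquad\|M_k^{\pm1}\|\le\Lambda\exp\Big(C_1\sum_{j<k}\delta_j\Big).
\end{equation}
The case $k=0$ is Step~2. If \eqref{eq:induction} holds for $k$, then $\|M_k^{\pm1}\|\le2\Lambda$ by the choice of $\delta_*$, so the rescaling is $\delta_k$-flat by Step~1 and \eqref{eq:errors}. If moreover $k<n$, Lemma~\ref{lem:step} provides $u_{k+1}=\tilde u_k$ and $M_{k+1}=M_kN$. These satisfy \eqref{eq:induction} because $\delta_k/2\le\gamma\delta_k\le\delta_{k+1}$.

\medskip\noindent\emph{Step 4: The last scale.} The $n$-th rescaling is $\delta_*$-flat. Apply Lemma~\ref{lem:local} to it at the point $x=0$. By part (ii) and \eqref{eq:inside},
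\[
\{y\in\R^d:\xi(x_0,y)>0\}\subset Y(\B_1)\subset\B(y_0,14\Lambda r_n)\subset\Omega_1 .
\]
The convex set on the left is therefore $\cS_{x_0}$, and by part (i) we have $\xi(x_0,\cdot)\le20\ell_*r_n$ on it. Since $r_n\approx\ell_*\approx\ell_\e$, this proves \eqref{eq:upper}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:end}

Assume that \eqref{eq:upper} holds for some $x$ and $\e$. By \eqref{eq:marginals},
\[
(q\e)^s=\int_{\cS_x}\xi(x,y)^s\dd\mu(y)\le R\ell_\e^2\int_{\cS_x}\xi(x,y)^{s-1}\dd\mu(y).
\]
As $s\ge1$, the Lebesgue density of the measure $\nu_x$ from Proposition~\ref{prop:potentials} is therefore at most
\[
m:=\|\mu\|_\infty\frac{(R\ell_\e^2)^s}{(q\e)^s}=\|\mu\|_\infty\Big(\frac Rq\Big)^s\ell_\e^{-d}.
\]
This measure is concentrated on the convex set $\cS_x$ and has mean $\nabla\varphi_\e(x)$. Lemma~\ref{lem:mean} with $D=R\ell_\e$ gives \eqref{eq:main} with
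\[
R_0=\max\big\{2R,\ 4\|\mu\|_\infty q^{-s}R^{s+d-1}\big\}.
\]
Together with Proposition~\ref{prop:upper}, this proves the theorem for $\e\le\e_0$.

Finally, let $\Omega_1$ be convex and $\e_0\le\e\le1$. Then $\cS_x=\Omega_1\cap\{\xi(x,\cdot)>0\}$ is convex, its diameter is at most $2L$, and $\xi(x,\cdot)\le q+4L^2$ on it by \eqref{eq:global}. Since $\ell_\e\ge\ell_{\e_0}$, property \eqref{eq:upper} holds in this range as well once $R$ is enlarged, and the argument above applies. \qed

\begin{thebibliography}{GSGK26}
\small

\bibitem[Bre91]{Brenier}
Y.~Brenier, \emph{Polar factorization and monotone rearrangement of vector-valued functions}, Comm. Pure Appl. Math. \textbf{44} (1991), 375--417.

\bibitem[CKX26]{CKX}
X.~Cheng, L.~Koch, and H.~Xiao, \emph{Global regularity and sparsity for regularised optimal transport}, arXiv:2610.01928 (2026).

\bibitem[CPT23]{CPT}
G.~Carlier, P.~Pegon, and L.~Tamanini, \emph{Convergence rate of general entropic optimal transport costs}, Calc. Var. Partial Differential Equations \textbf{62} (2023), Paper No.~116.

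\bibitem[Eva86]{Evans}
L.~C. Evans, \emph{Quasiconvexity and partial regularity in the calculus of variations}, Arch. Rational Mech. Anal. \textbf{95} (1986), 227--252.

\bibitem[GK26]{GK}
R.~S. Gvalani and L.~Koch, \emph{Sparsity and uniform regularity for regularised optimal transport}, arXiv:2601.05130 (2026).

\bibitem[GO20]{GO}
M.~Goldman and F.~Otto, \emph{A variational proof of partial regularity for optimal transportation maps}, Ann. Sci. \'Ec. Norm. Sup\'er. (4) \textbf{53} (2020), 1209--1233.

\bibitem[GSEN25]{GSEN}
A.~Gonz\'alez-Sanz, S.~Eckstein, and M.~Nutz, \emph{Sparse regularized optimal transport without curse of dimensionality}, arXiv:2505.04721 (2025).

\bibitem[GSGK26]{GSGK}
A.~Gonz\'alez-Sanz, R.~S. Gvalani, and L.~Koch, \emph{Sharp local sparsity of regularized optimal transport}, arXiv:2604.00843 (2026).

\bibitem[GSN24]{GSN-scalar}
A.~Gonz\'alez-Sanz and M.~Nutz, \emph{Sparsity of quadratically regularized optimal transport: scalar case}, SIAM J. Math. Anal. (preprint 2024).

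\bibitem[GSN26]{GSN}
A.~Gonz\'alez-Sanz and M.~Nutz, \emph{Geometry and convergence of quadratically regularized optimal transport~I}, arXiv:2609.20400 (2026).

\bibitem[Roc70]{Rock}
R.~T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.

\bibitem[WX24]{WX}
J.~Wiesel and X.~Xu, \emph{Sparsity of quadratically regularized optimal transport: bounds on concentration and bias}, SIAM J. Math. Anal. (preprint 2024).

\end{thebibliography}

\end{document}
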